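\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\Ram{\mathrm{Ram}}
\def\ewunion{\mathbin{\widetilde{\cup}}}
\def\ewuplus{\mathbin{\widetilde{\uplus}}}

\begin{document}
\title[Unions of set systems]{Unions of set systems: order types,
factorial growth, and Ramsey numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akama bounded the order type of an elementwise union of set systems of
finite order types by a multicolor Ramsey number $R$. We construct finite
set systems that limit any improvement of this bound.
(1) No bound of the form $\prod_i f(\dim\L_i)$ holds, whatever the
function $f$ is.
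(2) If the elementwise disjoint union of nonempty set systems has order
type at most $D<\omega$, then their elementwise union has order type at
most $e\cdot D!$. For large $D$ it can exceed $(c\sqrt D/\ln^2D)^D$, where
$c>0$ is absolute.
(3) For prescribed bounds $a_1,\ldots,a_n,t$ on the order types, the union
can have order type $R^{1/2-\varepsilon}$ or more, provided that
$\sum_ia_i\le t$ and that all $a_i$ and $t/a_i$ are large in terms of
$\varepsilon$.

Each example consists of $n$ systems of hyperplanes over prime fields and
one further system of order type at most $t$. The hyperplanes of $\F_q^a$
contribute a factor of about $q^{a/2}$. We prove that in a union of this
shape they cannot contribute more than $q^{a/2+21}$, if the primes $q$ are
large and $n,t\le q^2$. For arbitrary set systems, the exact exponent
remains open.
\end{abstract}
\maketitle

\section{Introduction}

Finite elasticity of a set system is a standard sufficient condition for
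an indexed family of recursive languages to be learnable from positive
data~\cite{Wright,MSW}. Akama~\cite{Akama} made it quantitative. He
attached to a set system $\L$ an \emph{order type} $\dim\L$, which measures
how long a teacher can keep refuting the consistent hypotheses of a
learner, and he asked how much the operations that preserve finite
elasticity increase it~\cite[Question~4]{Akama}.

The basic operation is the elementwise union
$\L\ewunion\M=\{L\cup M\;;\;L\in\L,\ M\in\M\}$. Write $U(a_1,\ldots,a_k)$
for the largest value of $\dim(\L_1\ewunion\cdots\ewunion\L_k)$ subject to
$\dim\L_i\le a_i<\omega$. Akama's answer for unions is
\begin{equation}\label{eq:akama}
 U(a_1,\ldots,a_k)+1<\Ram(a_1+2,\ldots,a_k+2).
\end{equation}

A familiar example suggests that this is wasteful. Suppose that each $\L_i$
consists of the zero sets of affine functions of $a_i$ coordinates, all
over one field. A union is then the zero set of a product, and the
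products lie in a vector space of dimension at most $\prod_i(a_i+1)$. This
number bounds the order type. Likewise, the elementwise \emph{disjoint}
union $\L_1\ewuplus\cdots\ewuplus\L_k$, in which each point is colored by
the system it comes from, has order type at most $\sum_ia_i$. Akama calls
the passage from $\ewuplus$ to $\ewunion$ \emph{discoloration}. We study
three questions.

\begin{question}\label{q1}
Can the right-hand side of \eqref{eq:akama} be replaced by a product
$\prod_if(a_i)$, for some function $f$?
\end{question}
\begin{question}\label{q2}
How much can discoloration increase a finite order type?
\end{question}
\begin{question}\label{q3}
How close is $U$ to the Ramsey number?
\end{question}

The answer to Question~\ref{q1} is no, however fast $f$ grows
(Corollary~\ref{cor:product}). In the presence of one system of order type
at most $t$, arbitrarily many systems of order type at most two can each
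contribute a factor $t^{1/2-o(1)}$. The number two is the least possible,
because $n$ systems of order type one contribute a factor of at most
$4^n$. This factor is asymptotically attained as $t\to\infty$
(Theorem~\ref{thm:small}).

For Question~\ref{q2}, the growth is of factorial type. Among all families
of nonempty set systems whose disjoint union has order type at most $D$,
the largest order type of the union lies between
\[
 (D!)^{1/2-o(1)}\qquad\text{and}\qquad e\cdot D!\,.
\]
With $n$ systems, where $n$ is large and $D\ge n\ln n$, it lies between
$(c\sqrt n/\ln^{3/2}n)^D$ and $2n^D$ (Theorem~\ref{thm:discolor}).

For Question~\ref{q3}, we prove the following.
\begin{itemize}
\item For two systems of any positive finite order types, $U+2$ is at
least a fixed power of the Ramsey number. For any number of systems,
$U(a_1,\ldots,a_n,t)$ is at least its $(1/2-\varepsilon)$-th power,
provided that $\sum_ia_i\le t$ and that all $a_i$ and $t/a_i$ are large in
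terms of $\varepsilon$ (Corollary~\ref{cor:ramsey}).

\item For fixed positive $a_1,\ldots,a_n$, with $s=\sum_i(a_i-1)$ and
$t\to\infty$,
\[
 \Omega\bigl(t^{1+s/2}/\ln^st\bigr)\le U(a_1,\ldots,a_n,t)\le O(t^{1+s})
\]
(Corollary~\ref{cor:main} and Theorem~\ref{thm:upper}). Since
$\Ram(a+2,t+2)=t^{a+1-o(1)}$ for fixed $a$~\cite{Bradac}, the bound
\eqref{eq:akama} for two systems can be improved by a factor $t^{1-o(1)}$.
For $a=2$ we raise the lower bound to $\Omega(t^{5/3})$
(Theorem~\ref{thm:small}).

\item For the geometry that we use, the square root is the truth. In our
examples a system of hyperplanes of $\F_q^a$ contributes a factor of about
$q^{a/2}$. If $q$ is a large prime and $n,t\le q^2$, then no arrangement
of $n$ such systems with one arbitrary system of order type $t$ raises
this factor above $q^{a/2+21}$ (Theorem~\ref{thm:affine}).
\end{itemize}

Up to an additive constant, a finite order type is the \emph{semi-ladder
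index} of Fabia\'nski, Pilipczuk, Siebertz and Toru\'nczyk. They prove a
Ramsey bound for positive Boolean combinations, and an exponential bound
for certain disjunctions of copies of one
formula~\cite[Lemmas~4 and~5]{FPST}. The closest lower bounds that we know
concern the related threshold dimension. Alon, Beimel, Moran and
Stemmer~\cite{ABMS} showed that a binary union can raise it from $d$ to
$2^{\Omega(d)}$. Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM}
obtained $2^{\Omega(kd)}$ for a Boolean combination of $k$ classes. These
bounds are exponential in the sum of the dimensions, and so they are
compatible with a product bound.

A lower bound for Ramsey numbers does not by itself give one for $U$. For
instance, a complete bipartite graph minus a perfect matching has no
triangle, yet its neighborhoods form a set system of large order type. Our
method nevertheless comes from Ramsey theory. Placing several sparse
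graphs at random, and giving the remaining pairs to a last color, is the
method of Alon and R\"odl~\cite{AR}. Lemma~\ref{lem:sequence} is a version
of their counting argument, in the point--hyperplane form used by
Brada\v{c}~\cite{Bradac}. Random products with no large clique or biclique
in the remainder also occur in constructions of nearly orthogonal
vectors~\cite{AS,Balla,HMMW}. The geometry behind the nearly optimal
Ramsey colorings of~\cite{Bradac} yields only half of the exponent for
order types, and Theorem~\ref{thm:affine} explains why.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main}
contains the main construction. Section~\ref{sec:discolor} gives general
upper bounds and treats discoloration. Section~\ref{sec:small} deals with
order types one and two, and Section~\ref{sec:affine} proves the upper
bound for hyperplanes.

\section{Preliminaries}\label{sec:prelim}

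We write $[n]=\{1,\ldots,n\}$. A \emph{set system} over $X$ is a family of
subsets of $X$. The members of $\L_1\ewuplus\cdots\ewuplus\L_k$ are the
sets $\bigcup_i(L_i\times\{i\})$ with $L_i\in\L_i$.

\subsection{Order types and ladders}

\begin{definition}[\cite{Akama}]
A \emph{production sequence} of $\L$ of length $m$ is a sequence
$(x_0,L_1),\ldots,(x_{m-1},L_m)$ with $L_j\in\L$ such that
\[
 \{x_0,\ldots,x_{j-1}\}\subseteq L_j\quad(1\le j\le m),\qquad
 x_j\notin L_j\quad(1\le j<m).
\]
The \emph{order type} $\dim\L$ is the rank of the tree of production
sequences. It is finite exactly when their lengths are bounded, and it is
then the greatest length.
\end{definition}

Only finite order types occur below. The points of a production sequence
are distinct, and so are its sets. Adding $\emptyset$ to $\L$ does not
change $\dim\L$.

\begin{definition}
A \emph{ladder} of length $N$ in $\L$ is a sequence
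$(x_1,L_1),\ldots,(x_N,L_N)$ with $L_j\in\L$, such that $x_j\notin L_j$
for all $j$ and $x_j\in L_l$ for all $j<l$. The last point may be any
object.
\end{definition}

\begin{lemma}\label{lem:ladder}
\begin{enumerate}
\item If $\L$ has a ladder of length $N\ge1$, then $\dim\L\ge N-1$.
\item If $\dim\L\ge m\ge1$, then $\L$ has a ladder of length $m-1$ whose
points lie in $\bigcup\L$.
\item $U(a_1,\ldots,a_k)+1$ is the greatest length of a ladder in a system
$\L_1\ewunion\cdots\ewunion\L_k$ with $\dim\L_i\le a_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take $(x_1,L_2),\ldots,(x_{N-1},L_N)$. For (2), take the pairs
$(x_j,L_j)$ with $1\le j<m$ from a production sequence. For (3), add
$\emptyset$ to every $\L_i$. A production sequence of the union of length
$m\ge1$ then gives the ladder
$(x_0,\emptyset),(x_1,L_1),\ldots,(x_m,L_m)$, where $x_m$ is a new point.
For $m=0$, take a single pair $(x,\emptyset)$. The converse is (1).
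\end{proof}

\begin{lemma}\label{lem:biclique}
Let $\M=\{M_y\;;\;y\in X\}$, where $M_y\subseteq X\setminus\{y\}$, and let
$T\ge1$. If $\dim\M\ge2T-1$, then there are disjoint $T$-element sets
$X',Y'\subseteq X$ such that $X'\subseteq M_y$ for all $y\in Y'$.
\end{lemma}
\begin{proof}
From a production sequence $(x_0,M_{y_1}),\ldots,(x_{2T-2},M_{y_{2T-1}})$,
take $X'=\{x_0,\ldots,x_{T-1}\}$ and $Y'=\{y_T,\ldots,y_{2T-1}\}$. They
are disjoint because $y\notin M_y$.
\end{proof}

\subsection{Ramsey numbers}

$\Ram(l_1,\ldots,l_k)$ is the least $N$ such that every $k$-coloring of
the edges of the complete graph on $N$ vertices has, for some $i$, a
clique of size $l_i$ in color $i$.

\begin{proposition}[\cite{ES,GG}]\label{prop:es}
For positive integers $b_1,\ldots,b_k$,
\[
 \Ram(b_1+1,\ldots,b_k+1)\le\frac{(b_1+\cdots+b_k)!}{b_1!\cdots b_k!}.
\]
\end{proposition}

Suppose that $a_i\ge1$ and $\sum_{i=1}^na_i\le t$. Then
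$t+1+\sum_i(a_i+1)\le4t$, and therefore
\begin{equation}\label{eq:ram}
 \Ram(a_1+2,\ldots,a_n+2,t+2)\le\prod_{i=1}^n\binom{4t}{a_i+1}
 \le\prod_{i=1}^n\left(\frac{11t}{a_i}\right)^{a_i+1}.
\end{equation}

\section{Affine set systems with a large union}\label{sec:main}

\begin{definition}
Let $q$ be a prime and $a\ge1$. A set system over $X$ is
\emph{$(q,a)$-affine} if there is a map $p:X\to\F_q^a$ such that every
member is the inverse image of an affine hyperplane.
\end{definition}

\begin{lemma}\label{lem:affinedim}
A $(q,a)$-affine set system has order type at most $a$.
\end{lemma}
\begin{proof}
In a production sequence of length $m\ge1$, each $p(x_j)$ with $j\ge1$
lies outside a hyperplane through $p(x_0),\ldots,p(x_{j-1})$. So the $m$
images are affinely independent. They all lie in the last hyperplane,
whence $m\le a$.
\end{proof}

Let $H(q,a)$ be the set of the $q^a$ hyperplanes that are graphs of affine
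functions $\F_q^{a-1}\to\F_q$. Each has $q^{a-1}$ points, and each point
lies on $q^{a-1}$ of them. For a nonempty $B\subseteq H(q,a)$, call a
point \emph{poor for $B$} if it lies on fewer than $|B|/(2q)$ members of
$B$.

\begin{lemma}\label{lem:poor}
The proportion of points of $\F_q^a$ that are poor for $B$ is at most
$4q/|B|$.
\end{lemma}
\begin{proof}
A uniformly random point lies on a given hyperplane with probability
$1/q$, and on two given ones with probability at most $1/q^2$. So the
number of members of $B$ through it has mean $|B|/q$ and variance at most
$|B|/q$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:sequence}
Let $T\ge2aq\ln^2q$ be an integer. Choose $p_1,\ldots,p_T\in\F_q^a$ and
$h_1,\ldots,h_T\in H(q,a)$ uniformly and independently. Then
\[
 \Pr\bigl[\,p_j\notin h_l\text{ for all }j\le l\,\bigr]
 \le\bigl(8(e/q)^{a-1}\bigr)^T.
\]
\end{lemma}
\begin{proof}
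Put $\epsilon=4q^{1-a}$ and $u=2aq\ln q$. We may assume $\epsilon\le1$,
since otherwise the bound exceeds one. Let $B_l$ be the set of members of
$H(q,a)$ that miss $p_1,\ldots,p_{l-1}$. Call step $l$ \emph{poor} if
$h_l\in B_l$ and $p_l$ is poor for $B_l$. The set $B_l$ is determined by
the earlier steps. Conditionally on them, step $l$ is poor with
probability zero if $B_l=\emptyset$, and otherwise with probability at
most $(4q/|B_l|)(|B_l|/q^a)=\epsilon$, by Lemma~\ref{lem:poor}.

Suppose that $p_j\notin h_l$ for all $j\le l$. Then
$h_l\in B_{l+1}\subseteq B_l$ for all $l$. A step that is not poor
therefore satisfies $|B_{l+1}|\le(1-1/(2q))|B_l|$. Since $|B_1|=q^a$ and
$B_{T+1}\ne\emptyset$, there are at most $u$ such steps. Summing over the
possible sets of poor steps, we bound the probability by
\[
 2^T\epsilon^{T-u}\le(2\epsilon)^Tq^{(a-1)u}\le(2\epsilon)^Te^{(a-1)T},
\]
where the last inequality uses $u\ln q\le T$.
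\end{proof}

In the next theorem, the condition on $t$ does not involve the number $n$
of systems. This is what rules out a product bound.

\begin{theorem}\label{thm:main}
Let $n,t,a_1,\ldots,a_n$ be positive integers, and let $q_1,\ldots,q_n$ be
primes with $4a_iq_i\ln^2q_i\le t$. Over some finite set there are
$(q_i,a_i)$-affine systems $\L_i$ and a system $\M$ with $\dim\M\le t$,
such that
\[
 \dim(\L_1\ewunion\cdots\ewunion\L_n\ewunion\M)+2\ \ge\
 \frac t6\prod_{i=1}^n\frac13\left(\frac{q_i}e\right)^{(a_i-1)/2}.
\]
\end{theorem}
\begin{proof}
Put
\[
 T=\lfloor t/2\rfloor+1,\qquad
 N=\left\lfloor\frac Te\prod_{i=1}^n\frac1{\sqrt8}
 \left(\frac{q_i}e\right)^{(a_i-1)/2}\right\rfloor .
\]
It suffices to make the order type of the union at least $N-1$. We may
assume $N\ge1$. Let $X=[N]$. Independently for all $i\in[n]$ and $x\in X$,
choose a uniformly random pair
\[
 (p_i(x),h_i(x))\in\F_{q_i}^{a_i}\times H(q_i,a_i)
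 \quad\text{subject to}\quad p_i(x)\notin h_i(x).
\]
Each of the two components is by itself uniformly distributed. For
$y\in X$ define
\begin{equation}\label{eq:L}
 L_{i,y}=\{x\in X\;;\;p_i(x)\in h_i(y)\},
\end{equation}
and let $M_y$ be the complement of $\{y\}\cup\bigcup_iL_{i,y}$ in $X$. Put
$\L_i=\{L_{i,y}\;;\;y\in X\}$ and $\M=\{M_y\;;\;y\in X\}$. Since
$y\notin L_{i,y}$, the elementwise union contains $X\setminus\{y\}$ for
every $y$. The pairs $(y,X\setminus\{y\})$ form a ladder, so the union has
order type at least $N-1$.

It remains to bound $\dim\M$. Fix disjoint sets $X'=\{x_1,\ldots,x_T\}$
and $Y'=\{y_1,\ldots,y_T\}$. By disjointness, the points $p_i(x_j)$ and
the hyperplanes $h_i(y_l)$ are all independent and uniform. If
$X'\subseteq M_y$ for all $y\in Y'$, then $p_i(x_j)\notin h_i(y_l)$ for
all $i,j,l$. As $T>t/2\ge2a_iq_i\ln^2q_i$, Lemma~\ref{lem:sequence}
applies to each $i$. The expected number of such pairs $(X',Y')$ is thus
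at most
\[
 \binom NT^2\prod_{i=1}^n\bigl(8(e/q_i)^{a_i-1}\bigr)^T
 <\left(\Bigl(\frac{eN}T\Bigr)^2\prod_{i=1}^n8(e/q_i)^{a_i-1}\right)^T\le1.
\]
For some outcome there is no such pair, and Lemma~\ref{lem:biclique} gives
$\dim\M\le2T-2\le t$.
\end{proof}

Put $\Lambda(r)=r/(22\ln^2r)$. This function is increasing for $r\ge e^2$.

\begin{corollary}\label{cor:main}
If $a_i\ge1$ and $t\ge300a_i$ for all $i\in[n]$, then
\[
 U(a_1,\ldots,a_n,t)+2\ \ge\
 \frac t6\prod_{i=1}^n\frac13\,\Lambda(t/a_i)^{(a_i-1)/2}.
\]
\end{corollary}
\begin{proof}
For $r=t/a_i\ge300$ we have $r/(4\ln^2r)\ge2$. By Bertrand's postulate
there is a prime $q_i$ with $r/(8\ln^2r)<q_i\le r/(4\ln^2r)$. Then
$4a_iq_i\ln^2q_i\le t$ and $q_i/e\ge\Lambda(r)$. Apply
Theorem~\ref{thm:main} and Lemma~\ref{lem:affinedim}.
\end{proof}

We can now answer Question~\ref{q1}.

\begin{corollary}\label{cor:product}
For every function $f:\mathbb N\to\mathbb N$ there are finite set systems
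$\L_1,\ldots,\L_k$, all but one of order type at most two, such that
\[
 \dim(\L_1\ewunion\cdots\ewunion\L_k)>\prod_{i=1}^kf(\dim\L_i).
\]
\end{corollary}
\begin{proof}
We may assume that $f$ is positive and nondecreasing. Fix $t\ge600$ with
$\Lambda(t/2)^{1/2}\ge6f(2)$. The systems behind Corollary~\ref{cor:main},
with all $a_i=2$, have a union of order type at least $(2f(2))^n-2$. This
exceeds $f(2)^nf(t)$ for large $n$.
\end{proof}

\begin{corollary}\label{cor:ramsey}
\begin{enumerate}
\item For every $\varepsilon\in(0,1/2)$ there is $k$ with the following
property. If $n\ge1$, $\sum_{i=1}^na_i\le t$, and $a_i\ge k$ and
$t/a_i\ge k$ for all $i$, then
\[
 U(a_1,\ldots,a_n,t)\ge\Ram(a_1+2,\ldots,a_n+2,t+2)^{1/2-\varepsilon}.
\]
\item There is an absolute constant $c>0$ such that
$U(a,t)+2\ge\Ram(a+2,t+2)^c$ for all positive integers $a,t$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) If $k$ is large, then $t\ge18$, and
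$\frac13\Lambda(r)^{(a-1)/2}\ge(11r)^{(1/2-\varepsilon)(a+1)}$ for all
$a,r\ge k$. Write $R$ for the Ramsey number. Corollary~\ref{cor:main} and
\eqref{eq:ram} give $U\ge3R^{1/2-\varepsilon}-2\ge R^{1/2-\varepsilon}$.

(2) By symmetry, let $r=t/a\ge1$. By \eqref{eq:ram}, the Ramsey number is
at most $(11r)^{2a}$. If $r$ exceeds a suitable absolute constant, then
Corollary~\ref{cor:main} gives $U(a,t)+2\ge r^{a/4}$, which suffices.

For bounded $r$ it is enough to show $U(a,a)+2\ge2^{a/4}$ for $a\ge2$.
This is the usual random coloring argument (compare~\cite{ABMS}). Let
$T=\lfloor a/2\rfloor+1$ and $N=\lfloor2^{T/2}\rfloor$. Independently for
each $y\in[N]$, split $[N]\setminus\{y\}$ uniformly at random into $L_y$
and $M_y$. The expected number of pairs $(X',Y')$ as in
Lemma~\ref{lem:biclique}, for either of the two systems, is at most
$2\binom NT^22^{-T^2}<1$. So both systems can have order type at most
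$2T-2\le a$, while their union has order type at least $N-1$.
\end{proof}

\section{The order types of discolored set systems}\label{sec:discolor}

Write $G=U+1$, which by Lemma~\ref{lem:ladder} is the greatest length of a
ladder. The first inequality below is the Erd\H{o}s--Szekeres recursion
for ladders. The second removes a system of order type one at a constant
cost, and it is the source of the gain over \eqref{eq:akama}.

\begin{lemma}\label{lem:rec}
For $k\ge1$ and nonnegative integers $a_1,\ldots,a_k$,
\begin{enumerate}
\item $G(a_1,\ldots,a_k)\le1+\sum_{i:\,a_i\ge1}
G(a_1,\ldots,a_i-1,\ldots,a_k)$;
\item $G(1,a_1,\ldots,a_k)\le4\,G(a_1,\ldots,a_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a ladder $(x_j,\bigcup_iL_{i,j})_{j\in[N]}$ with
$L_{i,j}\in\L_i$ and $\dim\L_i\le a_i$. The sets
$J_i=\{j<N\;;\;x_j\in L_{i,N}\}$ cover $[N-1]$. Fix $i$ with
$J_i\ne\emptyset$. The terms indexed by $J_i$ still form a ladder if each
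$L_{i,j}$ is replaced by $L_{i,j}\cap L_{i,N}$. So it suffices to show
that $\L'=\{L_{i,j}\cap L_{i,N}\;;\;j\in J_i\}$ has order type at most
$a_i-1$.

We have $a_i\ge1$ because $L_{i,N}\ne\emptyset$. Consider a production
sequence of $\L'$ whose last set is $L_{i,j}\cap L_{i,N}$. All its points
lie in $L_{i,N}$, so undoing the intersections gives a production sequence
of $\L_i$. The latter can be extended by $(x_j,L_{i,N})$, as required.

(2) Take a ladder $(x_j,L_j\cup K_j)_{j\in[N]}$, where the $L_j$ belong to
a system of order type at most one and the $K_j$ belong to the union of
the other systems. Distinct sets among the $L_j$ are disjoint, because
$x\in L\cap L'$ and $y\in L'\setminus L$ would give the production
sequence $(x,L),(y,L')$.

Mark each of these sets independently with probability $1/2$. Keep the
index $j$ if $L_j$ is unmarked and the set containing $x_j$, if there is
one, is marked. As $x_j\notin L_j$, each index is kept with probability at
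least $1/4$. For kept indices $j<l$ we have $x_j\notin L_l$, and so
$x_j\in K_l$. Hence the other systems have a ladder of length at least
$N/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $a_1,\ldots,a_n\ge1$, $t\ge0$ and $s=\sum_i(a_i-1)$. Then
\[
 U(a_1,\ldots,a_n,t)+1\le\frac{4^n\,(t+s+1)^{s+1}}{\prod_i(a_i-1)!}.
\]
\end{theorem}
\begin{proof}
Let $W(b_1,\ldots,b_k)$ be the number of words over $[k]$ in which each
letter $i$ occurs at most $b_i$ times. It satisfies the recursion of
Lemma~\ref{lem:rec}(1) with equality, and deleting an argument $0$ does
not change it. We claim that
\[
 G(a_1,\ldots,a_n,t)\le4^nW(a_1-1,\ldots,a_n-1,t).
\]
For $n=0$ both sides are $t+1$. For $n\ge1$, use induction on
$t+\sum_ia_i$. Apply Lemma~\ref{lem:rec}(2) if some $a_i$ equals $1$, and
Lemma~\ref{lem:rec}(1) otherwise.

Every word counted by $W(a_1-1,\ldots,a_n-1,t)$ is a prefix of such a word
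of length $t+s$. There are $(t+s)!/(t!\prod_i(a_i-1)!)$ of those, and each
has $t+s+1$ prefixes.
\end{proof}

Next we turn to Question~\ref{q2}.

\begin{theorem}\label{thm:discolor}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item If $\L_1,\ldots,\L_n$ are nonempty and
$\dim(\L_1\ewuplus\cdots\ewuplus\L_n)\le D<\omega$, then
\[
 \dim(\L_1\ewunion\cdots\ewunion\L_n)\le
 \min\{\,e\cdot D!,\ 1+n+\cdots+n^D\,\}.
\]
\item For all sufficiently large $n$ and all integers $D\ge n\ln n$, there
are nonempty finite set systems $\L_1,\ldots,\L_n$ with
$\dim(\L_1\ewuplus\cdots\ewuplus\L_n)\le\sum_i\dim\L_i\le D$ and
\[
 \dim(\L_1\ewunion\cdots\ewunion\L_n)>
 \left(\frac{c\sqrt n}{\ln^{3/2}n}\right)^D.
\]
\item For all sufficiently large $D$ there are such systems, for a
suitable $n$, whose union has order type greater than
$(c\sqrt D/\ln^2D)^D$.
\end{enumerate}
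\end{theorem}
\begin{proof}
(1) Let $C_i=\bigcap\L_i$ and $\L_i'=\{L\setminus C_i\;;\;L\in\L_i\}$.
Take a production sequence of each $\L'_i$, and list their points color by
color. This list is the list of points of a production sequence of
$\L_1\ewuplus\cdots\ewuplus\L_n$. Indeed, we may restore the sets $C_i$
and use the last set of each finished color. When a new color $i$ begins,
we use a member of $\L_i$ that omits its first point, which exists because
that point is not in $C_i$. Hence the numbers $a_i=\dim\L_i'$ have sum at
most $D$.

In a production sequence of $\L_1\ewunion\cdots\ewunion\L_n$, only the
first point can belong to $\bigcup_iC_i$. Deleting the first term, we
obtain a production sequence of $\L'_1\ewunion\cdots\ewunion\L'_n$. So the
order type in question is at most $G(a_1,\ldots,a_n)$. The sum in
Lemma~\ref{lem:rec}(1) has at most $\min\{n,\sum_ia_i\}$ terms. By
induction, $G(a_1,\ldots,a_n)$ is at most $1+n+\cdots+n^D$, and also at
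most $\sum_{j=0}^DD!/j!\le e\cdot D!$.

(2) In a production sequence of a disjoint union, the points of color $i$
are the points of a production sequence of $\L_i$. This gives
$\dim(\L_1\ewuplus\cdots\ewuplus\L_n)\le\sum_i\dim\L_i$. Put
\[
 t=\lfloor D/\ln n\rfloor,\qquad a=\lfloor(D-t)/(n-1)\rfloor .
\]
Then $(n-1)a+t\le D$. For large $n$ we also have $t\ge n$, $a\ge1$,
\[
 t/a\ge\frac n{3\ln n}\ge300,\qquad
 (n-1)(a-1)\ge D-t-2n\ge D\Bigl(1-\frac3{\ln n}\Bigr).
\]
Thus $\Lambda(t/a)\ge\lambda:=n/(66\ln^3n)$, and $1\le\lambda\le n$. Apply
Corollary~\ref{cor:main} with $n-1$ arguments equal to $a$. The order type
of the resulting union, plus two, is at least
\[
 3^{-n}\lambda^{(D/2)(1-3/\ln n)}\ge
 \left(\frac{\sqrt\lambda}{3e^{3/2}}\right)^D .
\]
The assertion follows for a small enough $c$.

(3) Take $n=\lfloor D/\ln D\rfloor$ in (2), and decrease $c$.
\end{proof}

\section{Unions with set systems of order type one or two}\label{sec:small}

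In Theorem~\ref{thm:main} we excluded large bicliques from $\M$. For small
order types it is better to allow them, and to classify the steps of a
production sequence instead.

Let $X$ be finite and let $b:X\to[B]$; the fibers of $b$ are called
\emph{blocks}. Let sets $L_{i,y}\subseteq X\setminus\{y\}$ be given for
$i\in[n]$ and $y\in X$, and put $\L_i=\{L_{i,y}\;;\;y\in X\}$. We use two
parameters.
\begin{itemize}
\item $\nu_i$ is the greatest length of a sequence of pairs $(x_j,y_j)$
such that $x_j\in L_{i,y_j}$ for all $j$ and $x_j\notin L_{i,y_l}$ for all
$j<l$.
\item $\varphi$ is the greatest length of a \emph{free} sequence. This is
a sequence of distinct $z_1,z_2,\ldots\in X$ such that $b(z_j)\le b(z_l)$
and $z_j\notin L_{i,z_l}$ for all $i$ and all $j\le l$.
\end{itemize}

\begin{lemma}\label{lem:block}
There is a set system $\M$ over $X$ with
\[
 \dim\M\le B+\varphi+\sum_i\nu_i,\qquad
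 \dim(\L_1\ewunion\cdots\ewunion\L_n\ewunion\M)\ge|X|-1.
\]
\end{lemma}
\begin{proof}
Let $\M$ consist of the sets
\[
 M_y=\{x\ne y\;;\;b(x)\le b(y)\}\setminus\bigcup_iL_{i,y}.
\]
Listed block by block, the pairs $(y,M_y\cup\bigcup_iL_{i,y})$ form a
ladder of length $|X|$.

Let $(x_0,M_{y_1}),\ldots,(x_{m-1},M_{y_m})$ be a production sequence. For
$1\le j<m$ we have $x_j\notin M_{y_j}$. So either $b(x_j)>b(y_j)$, or
$x_j=y_j$, or $x_j\in L_{i,y_j}$ for some $i$. Recall that
$x_j\in M_{y_l}$ for $j<l$. Along the indices of the first kind, $b(y_j)$
increases strictly and stays below $B$. The indices of the second kind
give a free sequence. For each $i$ there are at most $\nu_i$ indices of
the third kind. Hence $m-1\le(B-1)+\varphi+\sum_i\nu_i$.
\end{proof}

\begin{theorem}\label{thm:small}
Fix $n\ge1$. As $t\to\infty$,
\begin{enumerate}
\item $U(1,\ldots,1,t)=(4^n+o(1))\,t$, where $1$ occurs $n$ times;
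\item $U(2,\ldots,2,t)=\Omega(t^{1+2n/3})$, where $2$ occurs $n$ times.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The upper bound is Theorem~\ref{thm:upper} with $s=0$. For the lower
bound, fix $m\ge2$. Let $X$ consist of all tuples
\[
 x=\bigl(b(x);\,p_1(x),h_1(x),\ldots,p_n(x),h_n(x)\bigr)
\]
with $b(x)\in[B]$ and with $p_i(x),h_i(x)$ distinct elements of $[m]$. Put
$L_{i,y}=\{x\;;\;p_i(x)=h_i(y)\}$. Distinct members of $\L_i$ are
disjoint, so $\dim\L_i\le1$. There are only $m$ of them, so $\nu_i\le m$.

Given a free sequence, let $P_i(k)$ be the set of values of $p_i$ on its
terms in the blocks $1,\ldots,k$. For all but at most $nm$ values of $k$,
we have $P_i(k)=P_i(k-1)$ for every $i$. A term $z$ in such a block has
$p_i(z)\in P_i(k-1)$ and $h_i(z)\notin P_i(k-1)$ for every $i$. So the
block contains at most $(m^2/4)^n$ terms. Consequently
$\varphi\le B(m^2/4)^n+nm^{2n+1}$.

Take the largest $B$ with $B(1+(m^2/4)^n)+nm^{2n+1}+nm\le t$. Since
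$|X|=B(m(m-1))^n$, Lemma~\ref{lem:block} gives
\[
 \liminf_{t\to\infty}\frac{U(1,\ldots,1,t)}t\ge
 \frac{(m(m-1))^n}{1+(m^2/4)^n}.
\]
The right-hand side tends to $4^n$ as $m\to\infty$.

(2) Let $q$ be a large prime. Put $T=\lceil q^{3/2}\rceil$ and
$\mu=\lfloor\frac14(q/(16e))^n\rfloor$, and let $X$ have $T$ blocks of
size $\mu$. Choose $p_i(x)\notin h_i(x)$ at random as in the proof of
Theorem~\ref{thm:main}, with $q_i=q$ and $a_i=2$. Define $L_{i,y}$ by
\eqref{eq:L}.

In a sequence counted by $\nu_i$, the points $p_i(x_j)$ are distinct, and
so are the lines $h_i(y_j)$. Let $w=\lfloor\nu_i/2\rfloor$. The first $w$
points lie on none of the last $w$ lines, so Lemma~\ref{lem:poor} gives
$w^2\le4q^3$. Hence $\nu_i\le5q^{3/2}$.

There are fewer than $(4\mu)^T$ sequences of $T$ distinct elements of $X$
along which $b$ is nondecreasing. Fix one of them. For each $i$, its pairs
$(p_i,h_i)$ are distributed as in Lemma~\ref{lem:sequence}, conditioned on
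an event of probability $(1-1/q)^T\ge2^{-T}$. As $T\ge4q\ln^2q$, the
sequence is free with probability at most
$(16e/q)^{nT}\le(4\mu)^{-T}$. So $\varphi<T$ for some outcome.

Lemma~\ref{lem:block} now gives $\dim\M\le(5n+3)q^{3/2}$ and a union of
order type at least $T\mu-1=\Omega(q^{n+3/2})$. Choose the prime $q$
between $\frac12(t/(5n+3))^{2/3}$ and $(t/(5n+3))^{2/3}$.
\end{proof}

Thus $U(1,t)\sim4t$, whereas $U(2,t)$ lies between $\Omega(t^{5/3})$ and
$O(t^2)$.

\section{The square root is optimal for affine set systems}\label{sec:affine}

Theorem~\ref{thm:main} uses only about the square root of the number of
available tuples of points. We show that, with many more points, any
system $\M$ that completes the union has a long ladder of its own.

Let $\mathrm{PG}(a,q)$ be the projective space of dimension $a$ over
$\F_q$. The \emph{density} of a set of points, or of hyperplanes, is its
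proportion among all of them. The next lemma enlarges the standard
construction of matching vector families from squared Euclidean distances
(see~\cite{DGY}).

\begin{lemma}\label{lem:cells}
There is an absolute constant $q_0\ge1200$ with the following property.
Let $q\ge q_0$ be a prime, $a\ge14$, $w\le(q^2+2)^3$ and
$\theta\in\{0,1\}$. Then $\mathrm{PG}(a,q)$ has sets of points
$A_1,\ldots,A_w$ and sets of hyperplanes $B_1,\ldots,B_w$, all of density
at least $q^{-a/2-8}$, such that
\begin{enumerate}
\item no pair in $A_k\times B_l$ is incident when $k\ne l$;
\item every pair in $A_k\times B_k$ is incident if $\theta=0$, and none is
if $\theta=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cube $[0,\sqrt q/4]^{13}$ contains at least $(\sqrt q/4)^{13}$ integer
points, which is at least $w$ when $q_0$ is large. Choose distinct ones
$z_1,\ldots,z_w$. Define vectors in $\F_q^{15}$ by
\[
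 u_k=(z_k,\ |z_k|^2,\ 1),\qquad v_l=(-2z_l,\ 1,\ |z_l|^2+\theta).
\]
Their inner product is the residue of the integer $|z_k-z_l|^2+\theta$,
which lies in $[0,q)$. It vanishes exactly when $k=l$ and $\theta=0$.

Write $\F_q^{a+1}=\F_q^{15}\oplus\F_q^d\oplus\F_q^{d'}$ with
$d,d'\ge(a-15)/2$. Let $A_k$ consist of the $q^d$ points with homogeneous
coordinates $(u_k,*,0)$. Let $B_l$ consist of the $q^{d'}$ hyperplanes
with coefficient vectors $(v_l,0,*)$. The space has fewer than $2q^a$
points and as many hyperplanes, so the densities are as claimed.
\end{proof}

\begin{theorem}\label{thm:affine}
Let $q_1,\ldots,q_n\ge q_0$ be primes, and suppose that $n\le q_i^2$ and
$1\le t\le q_i^2$ for all $i$. Let $\L_1,\ldots,\L_n,\M$ be set systems
over $X$ such that $\L_i$ is $(q_i,a_i)$-affine and $\dim\M\le t$. Then
\[
 \dim(\L_1\ewunion\cdots\ewunion\L_n\ewunion\M)\le
 1+(t+1)\prod_{i=1}^nq_i^{\,a_i/2+21}.
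\]
\end{theorem}
\begin{proof}
Put $Q_i=q_i^{a_i/2+21}$ and $\tau=t+2$. By Lemma~\ref{lem:ladder}(1),
$\M$ has no ladder of length $\tau$. By Lemma~\ref{lem:ladder}(2), it
suffices to show that a ladder in the union with points in $X$ has length
at most $(t+1)\prod_iQ_i$. We use induction on $n$, and the case $n=0$ has
just been noted. Suppose that $n\ge1$ and that
\[
 \Bigl(x_j,\ M_j\cup\bigcup_iL_{i,j}\Bigr)_{j\in[N]}
\]
is such a ladder with $N>(t+1)\prod_iQ_i$. Embed $\F_{q_i}^{a_i}$ in
$\mathrm{PG}(a_i,q_i)$. Let $P_{i,j}$ be the image of $x_j$, and let
$H_{i,j}$ be a hyperplane defining $L_{i,j}$. Then
$P_{i,j}\notin H_{i,j}$.

\smallskip
\emph{Step 1: fibers are small.} Let $\emptyset\ne S\subseteq[n]$.
Consider a set of indices $j$ on which $(P_{i,j})_{i\in S}$ is constant,
or one on which $(H_{i,j})_{i\in S}$ is constant. For $j,l$ in this set
and $i\in S$, we have $P_{i,j}\notin H_{i,l}$. So these terms remain a
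ladder when the systems $\L_i$ with $i\in S$ are omitted. By the induction
hypothesis,
\begin{equation}\label{eq:fiber}
 \text{the set has fewer than }N\Big/\prod_{i\in S}Q_i\text{ elements.}
\end{equation}
Taking $S=\{i\}$ gives $q_i^{a_i}>Q_i$, and in particular $a_i\ge14$.

\smallskip
\emph{Step 2: $\M$ misses many pairs.} Take $\tau$ disjoint intervals in
$[N]$, each of size $m=\lfloor N/\tau\rfloor\ge N/(2\tau)$. However we
pick one index from each, two of the indices $j<l$ satisfy
$x_j\notin M_l$, since $\M$ has no ladder of length $\tau$. By averaging,
there are two of the intervals, $I$ before $J$, such that
\[
 \Gamma=\{(j,l)\in I\times J\;;\;x_j\notin M_l\}
\]
has at least $2m^2/\tau^2$ elements.

Let $\rho_i$ be the proportion of incident pairs among the
point--hyperplane pairs of $\mathrm{PG}(a_i,q_i)$. For
$\sigma\subseteq[n]$, put
$\pi(\sigma)=\prod_{i\in\sigma}\rho_i\prod_{i\notin\sigma}(1-\rho_i)$, and
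let $\Gamma_\sigma$ be the set of $(j,l)\in\Gamma$ with
$\{i\;;\;P_{i,j}\in H_{i,l}\}=\sigma$. The numbers $\pi(\sigma)$ sum to
one, so we can fix $\sigma$ with
\begin{equation}\label{eq:pattern}
 |\Gamma_\sigma|\ge2\pi(\sigma)m^2/\tau^2 .
\end{equation}

\smallskip
\emph{Step 3: a random cell often contains such a pair.} For each $i$,
apply Lemma~\ref{lem:cells} with $w=\tau^3$, taking $\theta=0$ exactly
when $i\in\sigma$. Call the resulting sets $A_{i,k}$ and $B_{i,k}$. Choose
$g_i\in\mathrm{PGL}(a_i+1,q_i)$ uniformly and independently. This group is
$2$-transitive on points and on hyperplanes. It is also transitive on
incident pairs and on nonincident pairs. For $k\in[w]$, put
\begin{align*}
 I_k&=\{j\in I\;;\;g_iP_{i,j}\in A_{i,k}\text{ for all }i\},\\
 J_k&=\{l\in J\;;\;g_iH_{i,l}\in B_{i,k}\text{ for all }i\},
\end{align*}
and $Z_k=|\Gamma_\sigma\cap(I_k\times J_k)|$. We claim that
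\begin{equation}\label{eq:hit}
 \Pr[Z_k>0]\ge1/\tau^2 .
\end{equation}

Fix $k$, and let $\alpha_i$ and $\beta_i$ be the densities of $A_{i,k}$
and $B_{i,k}$. Then $\E|I_k|=m\prod_i\alpha_i$ and
$\E|J_k|=m\prod_i\beta_i$. For $(j,l)\in\Gamma_\sigma$, the pair
$(g_iP_{i,j},g_iH_{i,l})$ is uniform on an orbit that contains
$A_{i,k}\times B_{i,k}$. So $(j,l)$ lies in $I_k\times J_k$ with
probability $\prod_i(\alpha_i\beta_i)/\pi(\sigma)$. By
\eqref{eq:pattern},
\begin{equation}\label{eq:mean}
 \E Z_k\ge\frac2{\tau^2}\,\E|I_k|\,\E|J_k| .
\end{equation}

Write $|I_k|=(1+\xi)\E|I_k|$ and $|J_k|=(1+\eta)\E|J_k|$. For $j,j'\in I$,
let $S=\{i\;;\;P_{i,j}=P_{i,j'}\}$. By $2$-transitivity,
\[
 \Pr[j,j'\in I_k]\le\prod_i\alpha_i^2\prod_{i\in S}\alpha_i^{-1}.
\]
The pairs with $S=\emptyset$ contribute at most $(\E|I_k|)^2$ to the
second moment of $|I_k|$. We count the other pairs by \eqref{eq:fiber}.
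Put $q=\min_iq_i$, so that $Q_i\alpha_i\ge q^{13}$, $n\le q^2$ and
$\tau\le2q^2$. We obtain
\[
 \E\xi^2\le\frac Nm\sum_{S\ne\emptyset}\ \prod_{i\in S}\frac1{Q_i\alpha_i}
 \le2\tau\bigl((1+q^{-13})^n-1\bigr)\le8q^{-9}.
\]
The same bound holds for $\E\eta^2$. Let $\gamma=\sqrt8\,q^{-9/2}$. Since
$Z_k\le|I_k||J_k|$, the inequality \eqref{eq:mean} and the
Cauchy--Schwarz inequality give
\[
 \frac2{\tau^2}\le\E\bigl[(1+\xi)(1+\eta)\mathbf 1_{Z_k>0}\bigr]
 \le\Pr[Z_k>0]+2\gamma+\gamma^2 .
\]
As $q\ge1200$, we have $2\gamma+\gamma^2\le3\gamma\le1/(4q^4)\le1/\tau^2$.
This proves \eqref{eq:hit}.

\smallskip
\emph{Step 4: a ladder in $\M$.} By \eqref{eq:hit} and $w=\tau^3$, for
some choice of the $g_i$ there are $\tau$ values of $k$ with $Z_k>0$. For
each of them, pick $(j_k,l_k)\in\Gamma_\sigma\cap(I_k\times J_k)$. Then
$x_{j_k}\notin M_{l_k}$.

Let $k\ne k'$ be two of these values. Since $j_k<l_{k'}$, the point
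$x_{j_k}$ belongs to $M_{l_{k'}}\cup\bigcup_iL_{i,l_{k'}}$. By
Lemma~\ref{lem:cells}(1) it belongs to no $L_{i,l_{k'}}$, and so
$x_{j_k}\in M_{l_{k'}}$. Hence the pairs $(x_{j_k},M_{l_k})$ form a ladder
of length $\tau$ in $\M$, a contradiction.
\end{proof}

For example, fix $a$, let the prime $q$ tend to infinity, and put
$t=\lceil4aq\ln^2q\rceil$. By Theorems~\ref{thm:main}
and~\ref{thm:affine}, the largest order type of $\L\ewunion\M$, with $\L$
a $(q,a)$-affine system and $\dim\M\le t$, lies between
$t^{(a+1)/2-o(1)}$ and $t^{a/2+22}$. The corresponding Ramsey number is
$t^{a+1-o(1)}$.

Two problems remain open. Theorem~\ref{thm:affine} relies on the
arithmetic of $\F_q$, and we do not know whether the exponent $1/2$ in
Corollary~\ref{cor:ramsey}(1) and Theorem~\ref{thm:discolor} is optimal
for arbitrary set systems. Also, our superexponential examples contain one
system of much larger order type than the others. We do not know whether
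$U(a,\ldots,a)$ grows superexponentially in the number of arguments for
some fixed $a$.

\end{document}
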